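# The Best Proportionality Degree at a Given Utilitarian Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how proportional an approval-based committee rule can be if it must always secure a fraction $\alpha$ of the maximum utilitarian welfare. For every $\alpha\in[0,1]$, committee size $k$ and group size $\ell$, we determine the best possible proportionality degree up to an additive 1. For $\alpha\le 3/4$ the value is
$$\ell\cdot\min\Big\{1,\ \frac{1-\alpha}{(1-\sqrt{\ell/k})^2}\Big\}.$$
In this range a single local-search rule comes within 1 of the value for all $\ell$ at once, with efficiency $\alpha-4/k$. Thus a constant fraction of the optimal welfare is compatible with essentially full proportionality for all groups above an explicit size. We also show that the best efficiency compatible with the guarantee $\ell-s$ is asymptotically $2\sqrt{2/k}$ for $s=1$, and $3\sqrt[3]{(s-1)/k}$ for each fixed $s>1$. Finally, we show that Thiele methods do not attain the optimal tradeoff.

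## 1 Introduction

An approval-based committee rule chooses $k$ candidates on the basis of the sets of candidates that the voters approve. Two numbers describe much of its behavior. Its *proportionality degree* is the average number of representatives promised to a cohesive group containing an $\ell/k$ fraction of the voters. Its *utilitarian efficiency* is the worst-case ratio between the total approval of its committee and the largest possible total approval.

Skowron [11] estimated both numbers for convex Thiele methods and obtained a spectrum of compromises between them. We ask what the best compromises are when all rules are allowed. They turn out to be much better than the obvious ones.

**Example 1.** Let $k=1000$, and suppose that we want about half of the optimal welfare. We could fill 500 seats with the most approved candidates and the other 500 proportionally. This promises about 50 representatives to a cohesive group of 10% of the voters, and about 25 to a group of 5%. Alternatively, we could use a Thiele method. But every Thiele method that promises anything to the group of 5% has efficiency below $0.41$ (Proposition 2). The rule of Theorem 2 has efficiency $0.496$, and it promises the two groups 99 and 40 representatives.

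We prove the following.

1. For all $\alpha$, $\ell$ and $k$, the best proportionality degree at efficiency $\alpha$ is given, up to an additive 1, by an explicit minimization over four real variables (Section 4). The rule attaining it depends on $\ell$.
2. For $\alpha\le 3/4$ this value has the closed form stated in the abstract. After giving up $4/k$ in efficiency, one rule comes within 1 of it for all group sizes (Section 5). In particular, it guarantees $\ell-1$ whenever $\ell/k\ge(1-\sqrt{1-\alpha})^2$.
3. Relaxing the guarantee from $\ell-1$ to $\ell-s$, for any fixed $s>1$, raises the best efficiency from order $k^{-1/2}$ to order $k^{-1/3}$. We find both leading constants (Section 6).
4. A Thiele method with efficiency $\alpha$ guarantees nothing when $\ell/(k-\ell)<(1-\sqrt{1-\alpha})^2$ (Section 7).

## 2 The Model

An election consists of a set $N=[n]$ of voters, a set $C$ of $m\ge k$ candidates, and an approval set $A(i)\subseteq C$ for each voter $i$. Let $N(c)$ be the set of voters who approve $c$. We call $y_c=|N(c)|/n$ the *share* of $c$. A rule maps each election to a nonempty set of winning committees of size $k$.

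Let $\lambda\colon[k]\to\mathbb R_{\ge0}$ be non-increasing, with $\lambda(1)>0$. The *$\lambda$-Thiele rule* returns all committees $W$ that maximize $\sum_i\sum_{j=1}^{|A(i)\cap W|}\lambda(j)$. Proportional Approval Voting (PAV) is the case $\lambda(j)=1/j$.

### 2.1 Proportionality Degree and Utilitarian Efficiency

A group $V\subseteq N$ is *$\ell$-large*, for $\ell\in[k]$, if $|V|\ge \ell n/k$. Its satisfaction is $\mathrm{sat}_V(W)=\frac1{|V|}\sum_{i\in V}|A(i)\cap W|$.

**Definition 1** ([11]). Fix $k$. A rule $\mathcal R$ *guarantees $g$ at $\ell$* if, in every election, every winning committee $W$ satisfies $\mathrm{sat}_V(W)\ge g$ for all $\ell$-large $V$ with $|\bigcap_{i\in V}A(i)|\ge g$. The supremum of such $g$ is the *$k$-proportionality degree* $d_{\mathcal R}(\ell,k)$. The rule is *$\alpha$-efficient* if every winning committee satisfies
$$\sum_{c\in W}y_c\ \ge\ \alpha\max_{|W'|=k}\sum_{c\in W'}y_c .$$

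The object of this paper is
$$D(\alpha,\ell,k)=\sup\{d_{\mathcal R}(\ell,k):\ \mathcal R\text{ is }\alpha\text{-efficient}\}.$$

Unanimous elections show that no rule guarantees more than $k$. So in upper bounds it suffices to give a group $k$ common candidates. In lower bounds we prove that $\mathrm{sat}_V(W)\ge g$ for every $\ell$-large group with a common candidate outside $W$. This property, called representativeness in [4], implies every guarantee $g'\le g$. Indeed, a group whose $g'$ or more common candidates all win has satisfaction at least $g'$.

### 2.2 Earlier Work

Average satisfaction was introduced by Sánchez-Fernández et al. [10]. Aziz et al. [2] showed that PAV guarantees $\ell-1$, and that this cannot be improved uniformly in $k$. Lackner and Skowron [7] showed that PAV has efficiency $\Theta(1/\sqrt k)$. They also showed that even weak proportionality limits efficiency to about $2/\sqrt k$. Our hard instances generalize their election with one large party and many small ones.

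Following Elkind et al. [6], Brill and Peters [5] obtained efficiency $2/\sqrt k-1/k$ together with the axiom EJR+. They complete a partial committee with the most approved candidates, as we do. Recently, Baychkov [3] combined the guarantee $\ell-1$ with efficiency $2/\sqrt k-2/k$. Analogous prices of fairness in budget division appear in [8].

These results concern the end of the tradeoff at which all groups are treated proportionally. The closest study of intermediate points is the analysis of Thiele methods in [11]. We are not aware of earlier matching bounds for those points over all rules. Table 1 illustrates ours.

| $\alpha$ | $\ell/k=1\%$ | $\ell/k=5\%$ | $\ell/k=10\%$ | equals $\ell$ from |
|---|---|---|---|---|
| $1/4$ | $0.93\,\ell$ | $\ell$ | $\ell$ | $\ell/k\approx1.8\%$ |
| $1/2$ | $0.62\,\ell$ | $0.83\,\ell$ | $\ell$ | $\ell/k\approx8.6\%$ |
| $3/4$ | $0.31\,\ell$ | $0.41\,\ell$ | $0.53\,\ell$ | $\ell/k=25\%$ |

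*Table 1: The value of $D(\alpha,\ell,k)$ up to an additive 1, with rounded coefficients (Corollary 2).*

## 3 Balanced Assignments

Both of our rules credit each selected candidate to a subgroup of her supporters. Fix a set $C'\subseteq C$, initial credits $v_i\in\mathbb Z_{\ge0}$ for the voters, and a *target* $f\colon[n]\to[0,k]$. An *assignment* consists of a set $S\subseteq C'$ and a nonempty group $V_c\subseteq N(c)$ for each $c\in S$. We write
$$u_i=v_i+|\{c\in S: i\in V_c\}|,\qquad \bar u(V)=\frac1{|V|}\sum_{i\in V}u_i .$$
The assignment is *balanced* if

- **(B1)** $\bar u(V_c)\le f(|V_c|)$ for all $c\in S$, and
- **(B2)** $\bar u(V)>f(|V|)-1$ for all $c\in C'\setminus S$ and all nonempty $V\subseteq N(c)$.

Condition (B2) will give proportionality, and (B1) will bound its cost. Baychkov [3] uses stability of the PAV score under additions and deletions for the same two purposes. The potential in the next proof is of the kind introduced by Rosenthal [9].

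**Lemma 1.** *A balanced assignment exists. Given the integers $\lfloor hf(h)\rfloor$ for $h\in[n]$, it can be found in polynomial time.*

*Proof.* Start with $S=\emptyset$. While possible, remove a candidate violating (B1), or add a pair $(c,V)$ violating (B2). Consider the integer
$$\Phi=\sum_{c\in S}\big\lfloor |V_c|f(|V_c|)\big\rfloor-\sum_{i\in N}\frac{u_i(u_i+1)-v_i(v_i+1)}2 .$$
A removal changes $\Phi$ by $\sum_{i\in V_c}u_i-\lfloor|V_c|f(|V_c|)\rfloor\ge1$. An addition changes it by $\lfloor|V|f(|V|)\rfloor-\sum_{i\in V}(u_i+1)\ge0$. Initially $\Phi=0$, and always $\Phi\le mnk$. Hence there are at most $mnk$ removals and at most $mnk+m$ additions. To test (B2), it is enough to sort each $N(c)$ by $u_i$ and examine the prefixes. ∎

## 4 Proportionality Degree of $\alpha$-Efficient Rules

Fix $x=\ell/k$. Call $(t,\sigma,p,q)\in[0,1]^4$ *$\alpha$-admissible* if
$$tp+(1-t)q=x\qquad\text{and}\qquad(1-\sigma)t+\sigma x<\alpha t .$$
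Define
$$F(t,\sigma,p,q)=\frac{(1-\sigma)tp+\sigma\big(tp^2+(1-t)q^2\big)}{x},\qquad \Gamma_\alpha(x)=\min\{x,\ \inf F\},$$
where the infimum ranges over the $\alpha$-admissible tuples.

To read this formula, imagine a popular party of share $t$. It competes with groups of share $x$, each containing a fraction $p$ of the party and a fraction $q$ of the other voters. Admissibility says that giving these groups a fraction $\sigma$ of the seats already loses too much welfare. With that many seats, their mean satisfaction would be $kF$. The next theorem shows that, up to one representative, no election is harder than these.

**Theorem 1.** *For all $\alpha\in[0,1]$ and $\ell\in[k]$, some $\alpha$-efficient rule guarantees $k\Gamma_\alpha(\ell/k)-1$ at $\ell$.*

*Proof.* Let $\gamma=k\Gamma_\alpha(x)$. Replacing each voter by $k$ copies preserves shares and satisfactions, so we may assume that $h=xn$ is an integer. Number the candidates so that $y_1\ge\dots\ge y_m$, and let $Y=y_1+\dots+y_k$. If $y_k<x$, return the first $k$ candidates. This committee has optimal welfare and contains every common candidate of every $\ell$-large group.

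Assume now that $y_k\ge x$. Let $j\in\{0,\dots,k\}$ be the least integer with
$$y_1+\dots+y_j+(k-j)x\ge\alpha Y. \tag{1}$$
Select the first $j$ candidates, and let $v_i$ be the number of them that voter $i$ approves. Apply Lemma 1 to the remaining candidates, with $f(h)=\gamma$ and $f=0$ elsewhere. By (B1), every assigned group has exactly $h$ members.

Suppose that $|S|\le k-j$. Add $S$ to the selected candidates, and complete the committee from among the first $k$ candidates. All members have share at least $x$, so (1) gives efficiency $\alpha$. Let $V$ be an $\ell$-large group with an unelected common candidate. By (B2), each $h$-element subset of $V$ has satisfaction above $\gamma-1$. By averaging, so does $V$.

It remains to exclude $|S|\ge r$, where $r=k-j+1$. In that case choose $r$ members of $S$, and let $w_i$ be the number of their groups that contain $i$. Then $\sum_iw_i=rh$. Since $u_i\ge v_i+w_i$, summing (B1) over these groups gives
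$$\sum_{i\in N}w_i(v_i+w_i)\le rh\gamma. \tag{2}$$
If $j=0$, the Cauchy–Schwarz inequality yields $\gamma\ge rh/n=(k+1)x$, contradicting $\Gamma_\alpha(x)\le x$.

So let $j\ge1$. Put $\theta_i=v_i/j$ and $\omega_i=w_i/r$, both of which lie in $[0,1]$, and set
$$t=\frac1n\sum_i\theta_i,\qquad \sigma=\frac rk,\qquad p=\frac{\sum_i\theta_i\omega_i}{tn},\qquad q=\frac{\sum_i(1-\theta_i)\omega_i}{(1-t)n},$$
with $q=0$ if $t=1$. Then $tp+(1-t)q=x$. Moreover, $t$ is the mean of $y_1,\dots,y_j$, so the minimality of $j$ gives
$$k\big((1-\sigma)t+\sigma x\big)=(j-1)t+rx\le y_1+\dots+y_{j-1}+rx<\alpha Y\le\alpha kt .$$
Thus the tuple is admissible.

Jensen's inequality, applied once with weights $\theta_i$ and once with weights $1-\theta_i$, gives $\frac1n\sum_i\omega_i^2\ge tp^2+(1-t)q^2$. Dividing (2) by $rh$, we obtain
$$\gamma\ \ge\ \frac{jtp+r\big(tp^2+(1-t)q^2\big)}x\ =\ kF(t,\sigma,p,q)+\frac{tp}x .$$
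If $p>0$, the right-hand side exceeds $k\Gamma_\alpha(x)=\gamma$. If $p=0$, then $F$ is a positive multiple of $\sigma$, and the tuple stays admissible when $\sigma$ is slightly decreased. So $kF>\gamma$ in this case. Both cases are contradictory. ∎

**Proposition 1.** *Every $\alpha$-efficient rule $\mathcal R$ satisfies $d_{\mathcal R}(\ell,k)\le k\Gamma_\alpha(\ell/k)$.*

*Proof.* First take $n=k$, and give each set of $\ell$ voters $k$ candidates approved by exactly that set. In any committee the mean satisfaction of these sets is $\ell$. Hence $d_{\mathcal R}(\ell,k)\le kx$.

Next take an admissible tuple with $F<x$. Admissibility implies $t>x$. Also $t<1$, since $t=1$ gives $F=1-\sigma+\sigma x\ge x$. By continuity we may assume that $t,p,q$ are rational. (Perturb $t$, then perturb $tp$ within $[\max\{0,x+t-1\},x]$, and solve for $q$.)

For a suitable $n$, let $B$ be a set of $tn$ voters. Let $\mathcal V$ be the family of all sets consisting of $p|B|$ voters from $B$ and $q(n-|B|)$ other voters. These sets have size $xn$. For $B$ and for each member of $\mathcal V$, create $k$ candidates approved by exactly that set.

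Suppose a winning committee $W$ gives $\sigma'k$ seats to the candidates of $\mathcal V$. Efficiency requires $(1-\sigma')t+\sigma'x\ge\alpha t$, so $\sigma'<\sigma$. For a uniformly random $V\in\mathcal V$ and any fixed $V'\in\mathcal V$,
$$|V\cap B|=tpn,\qquad \mathbb E|V\cap V'|=\big(tp^2+(1-t)q^2\big)n .$$
Hence $\mathbb E\,\mathrm{sat}_V(W)=kF(t,\sigma',p,q)$.

The function $F$ is affine in its second argument. By convexity of the square, $F(t,1,p,q)\ge x>F(t,\sigma,p,q)$, so $F$ is increasing in that argument. Thus some $V\in\mathcal V$ has satisfaction at most $kF(t,\sigma,p,q)$. ∎

**Corollary 1.** *For all $\alpha\in[0,1]$ and $\ell\in[k]$,*
$$k\Gamma_\alpha(\ell/k)-1\le D(\alpha,\ell,k)\le k\Gamma_\alpha(\ell/k).$$

## 5 One Rule for All Group Sizes

The rule of Theorem 1 may spend its whole allowance of welfare on groups of one size. One might therefore expect a further tradeoff between small and large groups. For $\alpha\le3/4$ there is essentially none. Put
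$$\beta=1-\alpha,\qquad \rho(x)=\max\{\beta,(1-\sqrt x)^2\},\qquad G_\alpha(x)=\frac{\beta x}{\rho(x)}\qquad(0<x\le1).$$

**The $\alpha$-Balanced Rule.** Compute a balanced assignment for $C'=C$, zero initial credits, and the target $f(h)=kG_\alpha(h/n)$. Elect $S$, and fill the remaining seats with the most approved remaining candidates.

**Theorem 2.** *Let $\alpha\in[0,3/4]$. The $\alpha$-Balanced Rule is well defined and $(\alpha-4/k)$-efficient. Every nonempty group $V$ with an unelected common candidate satisfies*
$$\mathrm{sat}_V(W)>kG_\alpha(|V|/n)-1 .$$
*In particular, the rule guarantees $kG_\alpha(\ell/k)-1$ at every $\ell\in[k]$. For rational $\alpha$ it runs in polynomial time.*

The proof charges the lost welfare to the voters. A voter with $u$ credits pays $\varphi(u)$ for each of them, where, for a parameter $a>0$,
$$\varphi(u)=\begin{cases}1/u,&0<u\le a/2,\\ 4(a-u)/a^2,&u\ge a/2.\end{cases}$$
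This is the hyperbola $1/u$ continued along its tangent. So on $(0,\infty)$ it is convex, decreasing and at most $1/u$, and it has the sign of $a-u$. We set $\varphi(0)=0$. For $0\le e\le u$ we have
$$u\varphi(u)\le1,\qquad u\varphi(u)\le a\varphi(u), \tag{3}$$
$$u\varphi(u)\le 4(a-u)/a, \tag{4}$$
$$(u-e)\varphi(u)\le\max\{0,1-e/a\}. \tag{5}$$
Here (3) is immediate. Inequality (4) follows from the first part of (3) if $u<a/2$, and from the second part otherwise. The left side of (5) is at most $1-e/u\le 1-e/a$ if $0<u<a$, and it is non-positive otherwise.

The next lemma will show that each group's payment covers the welfare lost on its candidate. It is the only step in the proof of Theorem 2 that uses $\alpha\le3/4$.

**Lemma 2.** *Let $\alpha\le 3/4$, $0<x\le t\le1$ and $a=kG_\alpha(t)$. Then*
$$1-\frac xt\ \le\ \frac{\beta}{\max\{\beta,1-t\}}\cdot kx\,\varphi\big(kG_\alpha(x)\big).$$

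*Proof.* Let $\eta=G_\alpha(x)/G_\alpha(t)$. Since $\rho$ is non-increasing, $\eta\le x/t$. We have $\beta kx\,\varphi(kG_\alpha(x))=\rho(x)\mu$, where $\mu=1$ if $\eta\le1/2$ and $\mu=4\eta(1-\eta)$ otherwise. So we must prove
$$\rho(x)\mu\ge\max\{\beta,1-t\}\,(1-x/t).$$

If $\eta\le1/2$, this follows from $\rho(x)\ge\beta$ and from $(1-\sqrt x)^2\ge(1-t)(1-x/t)$. The latter inequality is equivalent to $t+x/t\ge2\sqrt x$.

If $\eta>1/2$, then $t<2x$ and $\mu\ge4\frac xt(1-\frac xt)$. It therefore suffices to show $4x\rho(x)\ge t\beta$, which is clear, and $4x\rho(x)\ge t(1-t)$. For $x\ge1/4$ we have $4x\rho(x)\ge\beta\ge1/4\ge t(1-t)$. For $x<1/4$ we have $t<2x<1/2$, and so
$$t(1-t)\le2x(1-2x)=4x(1-\sqrt x)^2-2x(1-2\sqrt x)^2\le4x\rho(x).\qquad∎$$

*Proof of Theorem 2.* Write $x_c=|V_c|/n$ for $c\in S$.

*The seats suffice.* By Jensen's inequality, (B1) and $G_\alpha(x)\le x$, each $c\in S$ satisfies
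$$\sum_{i\in V_c}\frac1{u_i}\ge\frac{|V_c|}{kG_\alpha(x_c)}\ge\frac nk .$$
As in the standard analysis of PAV [1], each voter contributes at most 1 to the sum of the left sides over $c\in S$. So $|S|\le k$.

The bound on satisfaction follows from (B2), and it implies the guarantee because $G_\alpha$ is increasing. The running time follows from Lemma 1. It remains to prove efficiency.

*Reduction to payments.* Let $b$ be a most approved candidate outside the final committee $W$, and let $t=y_b$. If $b$ does not exist or $t=0$, then $W$ is optimal. Otherwise let $a=kG_\alpha(t)$. Call $c\in S$ *small* if $x_c\le t$, and *large* otherwise. Let $j$ be the number of large candidates, and let $e_i$ be the number of their groups that contain $i$.

By Jensen's inequality and (B1), $\frac kn\sum_{i\in V_c}\varphi(u_i)\ge kx_c\varphi(kG_\alpha(x_c))$ for each $c\in S$. Lemma 2 now gives
$$\sum_{c\text{ small}}\Big(1-\frac{x_c}t\Big)\le\frac{\beta}{\max\{\beta,1-t\}}\cdot\frac kn\,P,\qquad\text{where } P=\sum_{i\in N}(u_i-e_i)\varphi(u_i). \tag{6}$$

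*The total payment.* We claim that
$$P\le(1-t)n+4tn/a. \tag{7}$$
Let $X=\sum_ie_i\varphi(u_i)$, so that $P=\sum_iu_i\varphi(u_i)-X$.

Suppose first that $X\ge0$. Condition (B2) for the group $N(b)$ says that $\sum_{i\in N(b)}(a-u_i)<tn$. Applying (4) to the voters in $N(b)$ and (3) to the others gives (7).

Suppose now that $X<0$, so that $j\ge1$. Put $\theta_i=e_i/j\in[0,1]$. Each large group has more than $tn$ members, so $\sum_i\theta_i\ge tn$. If $j\ge a$, then (5) gives $P\le\sum_i(1-\theta_i)\le(1-t)n$. If $j<a$, then the two parts of (3) give $u_i\varphi(u_i)\le1-\theta_i+\theta_ia\varphi(u_i)$. Therefore
$$P\le(1-t)n+\Big(\frac aj-1\Big)X\le(1-t)n .$$
This proves (7).

*The welfare.* We have $kt/a=\rho(t)/\beta$, and $\rho(t)\le\max\{\beta,1-t\}$ because $(1-\sqrt t)^2\le1-t$. So (6) and (7) yield
$$\sum_{c\text{ small}}\Big(1-\frac{x_c}t\Big)\le\frac{\beta k(1-t)+4\rho(t)}{\max\{\beta,1-t\}}\le\beta k+4 .$$
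Let $U=\sum_{c\in W}\max\{y_c,t\}\ge kt$. All candidates outside $W$ have share at most $t$, so no committee has total share above $U$. Members of $W\setminus S$ have share at least $t$, and $y_c\ge x_c$ for $c\in S$. Hence
$$U-\sum_{c\in W}y_c\le\sum_{c\text{ small}}(t-x_c)\le t(\beta k+4)\le\Big(\beta+\frac4k\Big)U.\qquad∎$$

The theorem also solves the minimization problem of Section 4 in this range.

**Corollary 2.** *For $\alpha\in[0,3/4]$ and $\ell\in[k]$ we have $\Gamma_\alpha(\ell/k)=G_\alpha(\ell/k)$. Consequently,*
$$kG_\alpha(\ell/k)-1\le D(\alpha,\ell,k)\le kG_\alpha(\ell/k).$$

*Proof.* Let $x=\ell/k$. We first show $\Gamma_\alpha(x)\le G_\alpha(x)$. If $(1-\sqrt x)^2\le\beta$, then $G_\alpha(x)=x$ and there is nothing to prove. Otherwise $x<1/4$. Take $t=\sqrt x$, $p=0$ and $q=x/(1-t)\le1$. Then $\beta/(1-t)<1$, and every $\sigma\in(\beta/(1-t),1]$ is admissible. As $\sigma$ decreases to $\beta/(1-t)$, the value $F=\sigma x/(1-t)$ tends to $G_\alpha(x)$.

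Conversely, fix an $\alpha$-admissible tuple. It is $(\alpha-4/K)$-admissible for every sufficiently large multiple $K$ of $k$. Theorem 2 and Proposition 1, applied with committee size $K$, give $KG_\alpha(x)-1\le KF$. Letting $K\to\infty$ shows that $G_\alpha(x)\le F$. Since also $G_\alpha(x)\le x$, we get $G_\alpha(x)\le\Gamma_\alpha(x)$. ∎

The constant $3/4$ in Corollary 2 cannot be increased. For $3/4<\alpha\le0.84$, take $t=1-\sqrt\beta\in(0.5,0.6]$, $x=t^2$ and $\sigma=1-t$. Then $(1-\sigma)t+\sigma x=\alpha t$. As a function of $z=tp$,
$$xF=tz+\frac{1-t}{t}z^2+(x-z)^2 .$$
At $z=0$ this equals $x^2$ and has derivative $t-2t^2<0$. Slightly increasing $z$ and then $\sigma$ gives an admissible tuple with $F<x=G_\alpha(x)$. So beyond $3/4$, groups that overlap the popular party become a stronger obstacle than groups disjoint from it.

## 6 Utilitarian Efficiency of Nearly Proportional Rules

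A designer may prefer to fix the proportionality requirement first. For $s\ge1$, let $E_k(s)$ be the supremum of those $\alpha$ for which some $\alpha$-efficient rule guarantees $\ell-s$ at every $\ell\in[k]$.

**Theorem 3.** *As $k\to\infty$,*
$$E_k(1)=2\sqrt{2/k}+O(1/k),$$
*and for each fixed real $s>1$,*
$$E_k(s)=3\sqrt[3]{(s-1)/k}+O(k^{-2/3}).$$

The first value exceeds the familiar $2/\sqrt k$ because the guarantee $\ell-1$ is vacuous at $\ell=1$.

*Proof.* For $s>1$, put $\delta=s-1$ and $\varepsilon=(\delta/k)^{1/3}$.

*Lower bounds.* Only $\ell>s$ needs attention. For $s=1$, choose $\beta=(1-\sqrt{2/k})^2$. Then $kG_\alpha(\ell/k)=\ell$ for all $\ell\ge2$. For $s>1$, choose $\beta=(1-\varepsilon)^3$. Two applications of the inequality of arithmetic and geometric means give
$$\Big(1-\frac\delta\ell\Big)\Big(1-\sqrt{\ell/k}\Big)^2\le\Big(1-\frac{\delta/\ell+2\sqrt{\ell/k}}3\Big)^3\le\beta ,$$
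so $kG_\alpha(\ell/k)\ge\ell-\delta$. In both cases $\beta\ge1/4$ for large $k$. Theorem 2 then provides the guarantee $\ell-s$ with efficiency $1-\beta-4/k$.

*Upper bounds.* Suppose that an $\alpha$-efficient rule guarantees $g=\ell-s\ge1$ at $\ell$. Let $h=\lceil g\rceil$, and take a rational $b$ with $\ell h/g<b\le3\ell$. We measure sets of voters in units of $n/k$, for a suitably divisible $n$.

Form $r$ disjoint blocks of size $b$, where $r$ is the largest integer with $L=k-rb\ge\sqrt{k\ell}$. Each subset of size $\ell$ of a block has $k$ candidates approved by exactly that subset. The remaining voters form a party of size $L\ge\ell$ with $k$ candidates of its own.

A block with at most $h$ winners has satisfaction at most $h\ell/b<g$. By averaging, so does one of its subsets of size $\ell$. Hence every block has at least $h+1$ winners. Since $\sqrt{k\ell}\le L<\sqrt{k\ell}+3\ell$, we get
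$$1-\alpha\ge\frac{r(h+1)}k\Big(1-\frac\ell L\Big)=\frac{h+1}b\Big(1-\frac Lk\Big)\Big(1-\frac\ell L\Big)\ge\frac{h+1}b\Big(\big(1-\sqrt{\ell/k}\big)^2-\frac{3\ell}k\Big).$$
As $b$ decreases to $\ell h/g$, the factor $(h+1)/b$ tends to $(g+g/h)/\ell$.

For $s=1$, take $\ell=2$. The limiting factor is 1, so $\alpha\le2\sqrt{2/k}+O(1/k)$. For $s>1$, take $\ell=\lceil\delta/\varepsilon\rceil$. The limiting factor is $1-\delta/\ell+O(\ell^{-2})=1-\varepsilon+O(\varepsilon^2)$, and $\sqrt{\ell/k}=\varepsilon+O(\varepsilon^2)$. So $\alpha\le3\varepsilon+O(\varepsilon^2)$. ∎

## 7 Comparison with Thiele Methods

By Theorem 2, for $x\le1/4$ efficiency $2\sqrt x-x-4/k$ is compatible with the guarantee $\ell-1$ for all $\ell\ge xk$. For small $x$, a Thiele method loses almost as much efficiency by promising anything at all to groups of share $x$. This holds even if its weights are tuned to $k$. The first election in the proof adapts the cyclic construction in [11].

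**Proposition 2.** *Let $\ell\le k/2$ and $\nu=\ell/(k-\ell)$. If a $\lambda$-Thiele rule is $\alpha$-efficient and has positive $k$-proportionality degree at $\ell$, then $\alpha\le2\sqrt\nu-\nu$.*

*Proof.* Fix $a\in[k]$, and consider $k^2$ voters. A group of $\ell k$ of them approves $k$ candidates of its own. The others form $k$ classes of size $k-\ell$. Class $i$ approves the further candidates $d_i,\dots,d_{i+a-1}$, with indices taken modulo $k$.

Replacing $z$ members of the committee $\{d_1,\dots,d_k\}$ loses at least $za(k-\ell)\lambda(a)$ points and gains at most $z\ell k\lambda(1)$ points. This committee leaves the group unrepresented, so it cannot be winning. Therefore
$$\lambda(a)<\frac{\nu k}a\,\lambda(1)\qquad\text{for all }a\in[k]. \tag{8}$$

Now let $a=\lceil k\sqrt\nu\rceil$ and $\eta=\nu k/a\le\sqrt\nu$. For a suitable $M$, consider one party of $M$ voters with $k$ candidates, and $k$ parties of $\eta M$ voters with one candidate each. By (8), a committee with at least $a$ candidates of the first party can be improved by moving a seat to an unrepresented party. So the first party gets at most $a-1<k\sqrt\nu$ seats, and
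$$\alpha\le1-\Big(1-\frac{a-1}k\Big)(1-\eta)\le1-(1-\sqrt\nu)^2.\qquad∎$$

For example, the Thiele rule with $\lambda(j)=1/\sqrt j$ has efficiency $\Theta(k^{-1/3})$ [11]. By (8) with $a=k$, it guarantees nothing when $\ell/(k-\ell)\le1/\sqrt k$. By Theorem 3, efficiency of the same order is available together with the guarantee $\ell-2$ for every $\ell$.

## 8 Conclusion

We have determined, up to one representative, how much proportionality each level of utilitarian efficiency permits. For efficiency up to $3/4$, the cost falls only on groups below an explicit size. In that range one rule serves all group sizes nearly optimally, at a loss of $4/k$ in efficiency.

We leave two questions open. For $3/4<\alpha<1$, Corollary 1 treats each group size separately. Does a single rule come within a constant of $k\Gamma_\alpha(\ell/k)$ for all $\ell$? Second, can the loss of $4/k$ in Theorem 2 be removed?
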